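# Extremal optimal alignments of independent sequences are polynomially, but not linearly, far apart

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alignments that realize the longest common subsequence of two independent i.i.d. sequences of length $n$, with a common non-degenerate letter distribution on a finite alphabet. We prove that, with probability tending to one, the Hausdorff distance between the highest and the lowest optimal alignment lies between $n^c$ and $n^{1-c}$, where $c>0$ depends only on the letter distribution. Lember, Matzinger and Vollmer showed that a restricted version of this distance is $O(\ln n)$ for sufficiently related sequences, and conjectured that their bound fails for independent ones. Our lower bound covers the restricted distance and proves that conjecture. Both bounds come from a rigidity theorem: a fixed interval of polynomial length is likely to contain a pair that stays in every optimal alignment after polynomially many arbitrary edits elsewhere.

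## 1. Introduction

Consider two words $X=X_1\dots X_n$ and $Y=Y_1\dots Y_n$ over a finite alphabet $\mathcal A$. An *alignment* is a set of pairs $(i_1,j_1),\dots,(i_k,j_k)$, strictly increasing in both coordinates, with $X_{i_r}=Y_{j_r}$ for all $r$. It is *optimal* if $k$ is the length of a longest common subsequence (LCS). This length is a classical measure of similarity, and for independent i.i.d. words it grows linearly in $n$ [6].

Lember, Matzinger and Vollmer [12] proposed to judge similarity by the variety of the optimal alignments. They showed that there is a *highest* optimal alignment $\alpha^+$ and a *lowest* one $\alpha^-$, and that all others lie between these two *extremal alignments*.

**Example.** For $X=\mathrm{ACGT}$ and $Y=\mathrm{CAGT}$ we have $\alpha^+=\{(1,2),(3,3),(4,4)\}$ and $\alpha^-=\{(2,1),(3,3),(4,4)\}$. The optimal alignment is non-unique before the pair $(3,3)$ and unique from there on.

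The main theorems of [12] concern sequences that descend from a common ancestor. If the sequences are related strongly enough, the extremal alignments stay within distance $O(\ln n)$ of each other, apart from a short final part. To detect relatedness in this way, one must know that independent sequences behave differently. This was conjectured in [12] on the basis of simulations, and the method was tried on DNA in [9]. The simulated growth for independent sequences was close to linear, and whether it is linear was left open.

There are two closely related results on independent sequences. Amsalu, Matzinger and Popov [2] bounded the probability of macroscopic non-uniqueness from below by a negative power of $n$. Hauser and Matzinger [8] proved uniqueness in most places for binary alignments with a small fixed proportion of gaps, all in one sequence. Neither result gives the typical distance between the extremal LCS alignments. We bound this distance from both sides, for every alphabet and every non-degenerate letter distribution.

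### 1.1. The main results and the organization of the paper

**Standing assumption.** The sequences $X$ and $Y$ are independent and i.i.d., with the same letter distribution $(p_a)_{a\in\mathcal A}$. All $p_a$ are positive, and $2\le\kappa:=|\mathcal A|<\infty$.

**The distances.** Let $h$ be the Hausdorff distance between $\alpha^+$ and $\alpha^-$ in the maximum norm. Thus $h$ is the largest distance from a pair of one alignment to the other alignment. The *restricted* distance $h_o\le h$ of [12] takes this maximum only over pairs $(i,j)$ with $i\le(1-a_n)n$. We allow any $a_n\in[0,1/4]$. Joining the pairs of an alignment by line segments gives its *graph*.

List in order the common pairs of $\alpha^+$ and $\alpha^-$, together with $(0,0)$ and $(n+1,n+1)$. The largest maximum-norm distance $S_n$ between consecutive points of the list is the length of the longest *non-uniqueness stretch*. Clearly $h\le S_n$.

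**Theorem 1.1.** *For every $A>0$ there is $c>0$ such that, for $n$ large enough,*
$$P(h_o\le n^c)\le n^{-A}.$$
*The same bound holds for the maximal vertical distance between the two graphs over $[0,3n/4]$.*

**Theorem 1.2.** *There is $c>0$ such that, for $n$ large enough,*
$$P(S_n>n^{1-c})\le n^{-c}.$$

Theorem 1.1 of [12] gives $P(h_o>C\ln n)=O(n^{-2})$, with $a_n$ of order $\sqrt{\ln n/n}$, for related sequences satisfying its hypothesis. Hence the test that declares relatedness when $h_o\le\ln^2n$ separates those sequences from independent ones, and both error probabilities are $O(n^{-2})$.

An interval $I$ of positions of $X$ will be called a *window*. It is *$k$-rigid* if there is a pair $(i,j)$ with $i\in I$ such that, whenever $\tilde X$ is obtained from $X$ by at most $k$ insertions and deletions outside $I$, every optimal alignment of $\tilde X$ and $Y$ matches the letter $X_i$ with $Y_j$. Insertions immediately before or after $I$ are allowed.

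**Theorem 1.3.** *For every $\theta\in(0,1)$ there is $c>0$ such that, for $n$ large enough, each fixed window of length at least $n^\theta$ is $n^c$-rigid with probability at least $1-n^{-c}$.*

The exponents depend on the letter distribution, and those given by the proof are very small. We do not determine the true ones.

**Outline.** Section 2 collects basic facts about optimal paths. In Section 3 we edit $X$ so as to favor the lowest alignment. A priori, $k$ such edits can multiply probabilities by $e^{Ck}$. The key lemma of Section 4 reduces this factor to a fixed constant, by moving the edits to a random place in a longer window. Alternately doubling the number of edits and applying the lemma gives the lowest alignment an advantage $n^c$ at bounded cost. Near-ties are therefore unlikely, which yields Theorems 1.3 and 1.2 in Section 5.

For Theorem 1.1 we insert random letters into $X$. They must displace the optimal alignments. By rigidity the displacement happens in a few large jumps, and each jump passes through a tie.

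Several ingredients have precedents. Deducing anti-concentration from a perturbation that changes the law little is the principle of Chatterjee [5]. Dembin, Elboim and Peled [7] used such perturbations to study coalescence in first-passage percolation. Finding a good scale by telescoping an entropy follows [3, 13]. The coarse-graining is as in [1, 10], measure-preserving letter changes were used to study uniqueness in [8], and the final count is in the spirit of Kesten's pattern theorem [11].

## 2. Preliminaries

Put $p_*=\min_ap_a$ and $p_o=\sum_ap_a^2<1$. Since letters will be inserted, we let $X$ have any length $N$ with $n\le N\le n+\sqrt n$, while $Y$ has length $n$. Intervals consist of integers, $X_I$ is the subword indexed by $I$, and $L(x,y)$ is the length of an LCS of $x$ and $y$.

All statements are for large $n$. Constants and error terms are uniform in $N$ and in the windows and events considered. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$.

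We write $\mathrm{KL}$ for relative entropy and $\|\cdot\|$ for total variation distance. We use the following standard inequalities [4].

- McDiarmid's inequality: if $F$ is a function of $r$ independent letters and each letter changes it by at most 1, then $P(F-EF\ge z)\le e^{-2z^2/r}$.
- Pinsker's inequality: $\mathrm{KL}(Q\|P)\ge2\|Q-P\|^2$.
- The entropy inequality: $Q(E)\le(\mathrm{KL}(Q\|P)+\ln2)/\ln(1/P(E))$.

### Paths and extremal alignments

A *path* goes from $(0,0)$ to $(N,n)$ by horizontal and vertical unit steps, and by diagonal steps $(i-1,j-1)\to(i,j)$, which require $X_i=Y_j$. The endpoints of its diagonal steps form an alignment, and their number is its *score*. The upper and lower envelopes of two paths have the same total score as the two paths. Hence there are a highest and a lowest optimal path.

Their alignments are $\alpha^+$ and $\alpha^-$ as defined in [12]. Indeed, suppose the $r$th pair of an optimal alignment had a smaller second, or a larger first, coordinate than the $r$th pair of the lowest path. It would then be smaller, or larger, in both coordinates, and splicing would give a longer alignment. Every optimal path lies between the extremal ones, so a common pair of $\alpha^+$ and $\alpha^-$ belongs to every optimal alignment.

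Let $\pi_t$ and $\bar\pi_t$ be the least and the greatest $j$ such that $(t,j)$ lies on an optimal path. The piece of the lowest path between $(a,\pi_a)$ and $(b,\pi_b)$ is the lowest optimal path for $X_{(a,b]}$ and $Y_{(\pi_a,\pi_b]}$. Therefore
$$\mathcal F_t:=\sigma(Y,X_{(0,t]},\pi_t)$$
is a filtration.

### The slope of optimal paths

Let $L_{u,v}$ be the LCS length of independent random words of lengths $u$ and $v$. By superadditivity,
$$\Gamma(u,v):=\lim_k k^{-1}EL_{\lfloor ku\rfloor,\lfloor kv\rfloor}$$
exists. It is symmetric, homogeneous, concave, continuous and nondecreasing. Put $\gamma(r)=\Gamma(1,r)$. A vector $z=(u,v)$ has size $|z|=u+v$, and it is *$\rho$-balanced* if $u\le\rho v$ and $v\le\rho u$. The next lemma is proved in the Appendix.

**Lemma 2.1.**

(a) *$\gamma(r)=1$ for $r\ge\kappa$, and $\gamma(r)<\min(1,r)$ for $1/\kappa<r<\kappa$.*

(b) *For $1\le\rho<\kappa$ there are $\rho'\in(\rho,\kappa)$ and $c>0$ with the following property. If $z$ is $\rho$-balanced and is a sum of nonnegative vectors $z_i$, then*
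$$\Gamma(z)-\sum_i\Gamma(z_i)\ge c\sum_{i:\ z_i\text{ not }\rho'\text{-balanced}}|z_i|.$$

(c) *$0\le\Gamma(u,v)-EL_{u,v}\le C(u+v)^{3/4}$.*

By (c) and McDiarmid's inequality, w.o.p. all intervals $I,J$ satisfy
$$|L(X_I,Y_J)-\Gamma(|I|,|J|)|\le C(|I|+|J|)^{3/4}\ln n.\tag{2.1}$$

**Lemma 2.2.** *For every $\varepsilon>0$ there is $\rho<\kappa$ such that w.o.p. the displacement of every piece of an optimal path is $\rho$-balanced, provided its size is at least $n^\varepsilon$.*

*Proof.* We treat $\varepsilon_k=(4/5)^k$ by induction. A piece of size at least $n^{\varepsilon_{k+1}}$ is either covered by the previous step, or lies in a $\rho$-balanced piece of size at most $3n^{\varepsilon_k}$. For $k=0$ the larger piece is the whole path, and $\rho=3/2$.

Cut the larger piece into three at the ends of the given one. The scores add, so by (2.1) the left side in Lemma 2.1(b) is $O(n^{3\varepsilon_k/4}\ln n)=o(n^{\varepsilon_{k+1}})$. Hence the given piece is $\rho'$-balanced. ∎

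**Lemma 2.3.** *W.o.p. the following holds for all $1\le s\le m$ and $k\ge\ln^2n$. Let $I_1,\dots,I_k$ be windows of length $s$ whose left ends form an arithmetic progression of step $m$. Let $J_1,\dots,J_k$ be disjoint intervals, in increasing order, inside an interval of length $3\kappa km$. Then*
$$\sum_i|L(X_{I_i},Y_{J_i})-\Gamma(s,|J_i|)|\le Ck\big(s^{3/4}+\sqrt{s\ln(2m)}\big).$$

*Proof.* By Lemma 2.1(a), shortening a longer $J_i$ to $\kappa s$ letters does not decrease its term. So assume $|J_i|\le\kappa s$. The sum then depends on at most $(1+\kappa)ks$ letters, and its mean is $O(ks^{3/4})$. Given $s,m,k$, there are at most $\exp(C'k\ln(2m))$ choices of the intervals. Apply McDiarmid's inequality and a union bound. ∎

## 3. Boosts and rules: definitions and properties

### 3.1. Boosts

Let $I=(a,b]$, and consider the lowest path between $(a,\pi_a)$ and $(b,\pi_b)$. Let $g$ be the smaller of its numbers of horizontal and of vertical steps. To *boost* $I$, remove the first $g$ horizontal steps by deleting their letters from $X$. Also turn the first $g$ vertical steps into diagonal ones, by inserting the corresponding letters of $Y$ into $X$.

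The new word $X'$ has length $N$ and agrees with $X$ outside $I$. We call $g$ the *gain*. In the Example, boosting $(0,3]$ gives $X'=\mathrm{CAGT}$.

**Lemma 3.1.** *A boost of $I=(a,b]$ has the following properties.*

(a) *$L(X'_I,y)\le L(X_I,y)+g$ for every word $y$, and $L(X',Y)=L(X,Y)+g$.*

(b) *$\pi_t$ is unchanged for $t\le a$ and for $t\ge b$.*

(c) *For every $b'\ge b$, the quantity $\max_{t\le b'}(\bar\pi_t-\pi_t)$ does not increase.*

*Proof.* An insertion raises an LCS length by at most one, and a deletion does not raise it. The lowest path gains exactly $g$. This proves (a).

Let $t\le a$ or $t\ge b$. The best score of a path through $(t,j)$ rises by at most $g$, with equality for $j=\pi_t$. So the set of optimal heights in column $t$ can only shrink, and it still contains $\pi_t$. This proves (b).

For (c), make the edits one at a time. A deletion leaves the optimal score unchanged, so adding a horizontal step turns any new optimal path into an old one. An insertion raises the score, so every new optimal path matches the new letter, and contracting that column gives an old optimal path. Thus the optimal heights of each new column in $[a,b]$ are among those of a single old column in $[a,b]$. ∎

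By (b), boosts of disjoint intervals commute and leave $\alpha^-$ unchanged outside those intervals. A *modification in a window $I$* boosts a family of disjoint subintervals of $I$. Its *size* is their total length, and its gain $\Delta$ is the sum of their gains. Its *margin* is
$$\min_{J,\alpha}\ \big(L(X_I,Y_J)+\Delta-|\alpha|\big).\tag{3.1}$$
Here $J$ ranges over all intervals, and $\alpha$ ranges over the alignments of $X'_I$ with $Y_J$ that share no pair with the lowest alignment of $(X',Y)$.

The margin lies between $0$ and the size. Splitting $\alpha$ shows that the margin does not decrease when the window is enlarged, and that margins in disjoint windows are superadditive.

Let $\operatorname{gap}(I)$ be $L(X,Y)$ minus the largest size of an alignment of $X$ and $Y$ that contains no pair $(i,j)\in\alpha^-$ with $i\in I$. After a modification in $I$, the new gap satisfies
$$\text{margin}\le\operatorname{gap}'(I)\le\operatorname{gap}(I)+2\cdot\text{size}.\tag{3.2}$$
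For the first inequality, split an alignment at the ends of $I$. For the second, take the old maximizer and delete its pairs in the boosted intervals.

### 3.2. Rules

A *rule* on $I=(a,b]$ is a randomized procedure that, given $(X,Y)$, either fails or makes a modification in $I$. The probabilities of its choices must be $\mathcal F_b$-measurable. It has *cost* at most $\Lambda$ if, for every pair of words $\omega$,
$$P\big(\text{the rule succeeds and }(X',Y)=\omega\big)\le\Lambda P\big((X,Y)=\omega\big).$$
Turning some successes into failures, which we call *cancelling*, does not raise the cost. Neither does an independent random choice among rules. We need three more facts.

**(R1)** Boosting a fixed interval of length $s$ costs at most $p_*^{-s}$.

**(R2)** If rules on disjoint windows are run independently and all must succeed, their costs multiply. To see this, run them from right to left: by Lemma 3.1(b), a rule does not change the information used by those to its left. Treating the failure of a rule as an empty modification adds at most 1 to its cost.

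**(R3)** Suppose that at most one of several rules of cost at most $\Lambda$ is selected. Suppose also that the selection of a given rule on $(a,b]$ is an event in $\mathcal F_a$. Then the combined cost is at most $\Lambda$, because input and output lie in the same selection event.

An event is *closed in $I$* if boosts of subintervals of $I$ preserve it.

**Proposition 3.1.** *For $\theta\in(0,1)$ and $A>0$ there are $c,C,\Lambda>0$ with the following property. For every window $I$ with $|I|\ge n^\theta$ and every $k\in[\ln n,n^c]$, there is a rule on $I$ such that:*

- *its cost is at most $\Lambda$;*
- *its modifications have margin at least $k$ and size at most $Ck$;*
- *outside an event of probability $n^{-A}$, its success probability given $(X,Y)$ is at least $c$.*

## 4. Proof of Proposition 3.1

Fix $\theta$ and $A$, a window $I_0$ of length $\lceil n^\theta\rceil$, and an event $G$ closed in $I_0$ with $P(G)\ge n^{-A}$. Put $\mu=P(\cdot\mid G)$. Until the end of Lemma 4.4, probabilities and expectations refer to $\mu$ unless $P$ is written. Costs always refer to $P$. Events that hold w.o.p. under $P$ also do so under $\mu$.

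We write $\langle\cdot\rangle$ for the average over $t$ in the middle third of $I_0$, and we speak of *average probability* in this sense. A *scale* is a power of two not exceeding $n^{\theta/2}$. Shifting $t$ by a bounded multiple of a scale changes the average of a quantity by $O(n^{-\theta/2})$ times its supremum. Put $\eta=10^{-3}$.

### 4.1. Good scales

For $t\le u$, let $f(t,u)$ be $P(G,\ \pi_t=j\mid Y,X_{(0,u]})$ evaluated at $j=\pi_t$. Put
$$\Phi_{t,R}=\ln f(t+3R,t+4R)-\ln f(t,t+R).$$
Given $B>3$, call the scale $R$ *good* if $\langle E|\Phi_{t,R}|\rangle\le B$, and *bad* otherwise.

**Lemma 4.1.** *At most $4(A+2)\ln n/(B-3)$ scales are bad.*

*Proof.* For $t\le t'\le u\le u'$ we have
$$f(t',u)\le f(t,u),\qquad E\frac1{f(t,u)}\le(n+1)n^A,\qquad E\frac{f(t,u)}{f(t,u')}\le1.$$
The first inequality holds because $\pi_{t'}$ determines $\pi_t$, given $Y$ and $X_{(0,u]}$. The others follow by summing over the values of $\pi_t$. By Jensen's inequality, $\varphi(R):=\langle-E\ln f(t,t+R)\rangle$ is nonincreasing, with values in $[0,(A+2)\ln n]$.

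Put $\iota=\ln f(t,t+4R)-\ln f(t,t+R)$. Since $Ee^{-\iota}\le1$, we have $E|\iota|\le E\iota+2$. Also $\iota-\Phi_{t,R}\ge0$. Both $\iota$ and $\iota-\Phi_{t,R}$ have averaged expectation $\varphi(R)-\varphi(4R)+o(1)$. Hence
$$\langle E|\Phi_{t,R}|\rangle\le3+2\big(\varphi(R)-\varphi(4R)\big).$$
The differences $\varphi(R)-\varphi(4R)$ sum to at most $2(A+2)\ln n$ over all scales. ∎

### 4.2. The key lemma

Put $\Lambda=2e^{2B/\eta}$ and $C_1=3/\eta^2$. The point of the next lemma is that $\Lambda$ does not depend on the initial cost $\Lambda'$.

**Lemma 4.2.** *Let $Q_u$ be rules on the windows $(u,u+m]\subset I_0$, each of cost at most $\Lambda'$. For all good scales $R\ge m$, with at most $C_1\ln(2+\Lambda')$ exceptions, there are rules $Q_t^*$ on $(t,t+4R]$ of cost at most $\Lambda$ and of the following form: choose $u\in[t+R,t+2R)$ uniformly and independently, run $Q_u$, and possibly cancel. The average probability of cancelling is at most $11\eta$.*

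*Proof.* Let $\mu_u$ be the law of the words after running $Q_u$, where a failure changes nothing. Since $G$ is closed, $\mu_u\le(1+\Lambda')\mu$. Put
$$\mu_{t,R}=\frac1R\sum_{t\le u<t+R}\mu_u,\qquad e(R)=\langle\mathrm{KL}(\mu_{t,R}\|\mu)\rangle\in[0,\ln(1+\Lambda')].$$
For laws $\nu_1,\nu_2$ with midpoint $\nu$, Pinsker's inequality gives
$$\tfrac12\sum_i\mathrm{KL}(\nu_i\|\mu)-\mathrm{KL}(\nu\|\mu)=\tfrac12\sum_i\mathrm{KL}(\nu_i\|\nu)\ge\tfrac12\|\nu_1-\nu_2\|^2 .$$
Apply this to $\mu_{t,R}$ and $\mu_{t+R,R}$, whose midpoint is $\mu_{t,2R}$. The differences $e(R)-e(2R)$ telescope, so
$$\sum_R\big\langle\|\mu_{t,R}-\mu_{t+R,R}\|^2\big\rangle\le3\ln(2+\Lambda').$$
Thus $\langle\|\mu_{t,R}-\mu_{t+R,R}\|\rangle\le\eta$ for all scales but the stated number. Fix a good scale $R\ge m$ with this property.

Let $\sigma=(Y,X_{(0,t+4R]},\pi_{t+3R})$ and $\mu'=\mu_{t+R,R}$. Rules starting at or after $t+4R$ do not change $\sigma$. Hence $\sigma$ has the same law under $\mu_{t+4R,R}$ as under $\mu$. By the triangle inequality, the distance $\varepsilon_t$ between the laws of $\sigma$ under $\mu'$ and $\mu$ satisfies $\langle\varepsilon_t\rangle\le3\eta+o(1)$.

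Both $\Phi=\Phi_{t,R}$ and the choice probabilities of $Q_u$, for $u\in[t+R,t+2R)$, are functions of $\sigma$. Let $\sigma'$ be the value of $\sigma$ after $Q_u$. We let $Q_t^*$ fail if $\mu(\sigma)=0$, and we cancel unless
$$\Phi(\sigma)\ge-B/\eta,\qquad\Phi(\sigma')\le B/\eta,\qquad\mu'(\sigma')\le2\mu(\sigma').$$
The probability of cancelling is at most $\mu(|\Phi|>B/\eta)+3\varepsilon_t$. Its average is at most $11\eta$.

It remains to bound the cost. Let $p(\sigma)$ be the $P$-probability of the letters listed in $\sigma$, and write $f(\sigma)$ for $f(t+3R,t+4R)$. Then $\mu(\sigma)=p(\sigma)f(\sigma)/P(G)$. The rule does not change $f(t,t+R)$, so on success $f(\sigma')\le e^{2B/\eta}f(\sigma)$. Let $q(\sigma,\sigma')$ be the probability of a successful transition. Then
$$\sum_\sigma\frac{p(\sigma)}{p(\sigma')}\,q(\sigma,\sigma')\le e^{2B/\eta}\sum_\sigma\frac{\mu(\sigma)}{\mu(\sigma')}\,q(\sigma,\sigma')\le2e^{2B/\eta}.$$
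The letters after $t+4R$ are untouched, so the cost is at most $\Lambda$. ∎

### 4.3. A rule with logarithmic margin

An edit of $X$ affects every path, so a boost could help a competitor as much as it helps $\alpha^-$. The next lemma rules this out.

**Lemma 4.3.** *The constant $B$ can be chosen so that at most $(\theta/100)\ln n$ scales are bad and the following holds. For some $m_0\le n^{\theta/4}$ and constants $c_2,C_2>0$, there are rules on $(t,t+m_0]$ of cost at most $\Lambda$ and average success probability at least $0.9$. Their modifications have margin at least $c_2\ln n$ and size at most $C_2\ln n$.*

*Proof.* **Constants.** Take $\rho$ from Lemma 2.2 for the exponent $\theta/2$, and then $\rho'$ from Lemma 2.1(b). Choose $c_0\in(0,1/2)$ with $\min(1,r)-\gamma(r)\ge2c_0$ on $[1/\rho',\rho']$, and put $D=\lceil\kappa/c_0\rceil$.

Choose $\varepsilon<c_0/2$, then $\delta_2$, then $\delta_1$, each positive and small enough in terms of the earlier constants. By Lemma 4.1, choose $B$ so that at most $\delta_1\ln n$ scales are bad. Finally choose a large integer $K$. Put $s_i=\lceil\delta_i\ln n\rceil$.

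**Regular columns.** For a column $t$ and a length $s$, write $x=X_{(t,t+s]}$, $y=Y_{(\pi_t,\pi_{t+s}]}$ and $v=|y|$. Call $t$ *$s$-typical* if $(s,v)$ is $\rho'$-balanced and $|L(x,y)-\Gamma(s,v)|\le\varepsilon s$. In that case
$$s/\kappa\le v\le\kappa s,\qquad L(x,y)\le\min(s,v)-c_0s.\tag{4.1}$$
Call $t$ *$s$-regular* if it is both $s$-typical and $Ds$-typical.

For $s$ of order $\ln n$, w.o.p. all but a proportion $o(1)$ of the columns in the middle third of $I_0$ are $s$-typical. To see this, take the $k$ consecutive blocks that start in one residue class modulo $s$. By Lemma 2.3 with $m=s$, their scores deviate from $\Gamma$ by $o(ks)$ in total. Their union is a $\rho$-balanced piece of the lowest path, whose score is the sum of their scores. So (2.1) and Lemma 2.1(b) show that only $o(k)$ blocks are not $\rho'$-balanced. The same argument applies to $Ds$, so almost all columns are $s$-regular.

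If $t$ is $s$-regular, the boost of $(t,t+Ds]$ has gain at least $c_0Ds\ge\kappa s$. It therefore treats every non-diagonal step between $(t,\pi_t)$ and $(t+s,\pi_{t+s})$. This gives:

$(\ast)$ The boost can be made by first replacing $x$ with a copy of $y$, using $v-L(x,y)$ of its insertions. Its remaining edits lie to the right of this copy.

**Construction.** Apply Lemma 4.2 to the boosts of the intervals $(u,u+Ds_1]$. By (R1), we obtain rules $Q^*$ at a scale $R\in[n^{\delta_1},n^{C_3\delta_1}]$, where $C_3$ depends only on $D$ and $p_*$.

Put $m=Ds_2+4KR$ and $I=(t,t+m]$. The rule $Q_t$ boosts $(t,t+Ds_2]$ and runs $Q^*$ on each of the $K$ following windows of length $4R$. It treats their failures as empty modifications. Its cost is at most $p_*^{-Ds_2}(1+\Lambda)^K$, and its size is $O(\ln n)$.

We shall prove that the margin is at least $\varepsilon s_2$ with average probability at least $1-26\eta$. Given this, cancel when the margin is smaller and apply Lemma 4.2 once more. Since $\delta_1$ and $\delta_2$ are small, a suitable scale exists between $m$ and $n^{\theta/4}/4$. The average success probability is then at least $1-38\eta$, and the lemma follows.

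Put $J_0=(\pi_t,\pi_{t+m}]$. We may assume that $t$ is $s_2$-regular and, by Lemma 2.2, that $|J_0|\le\kappa m$. We distinguish three kinds of intervals $J$ in (3.1).

**Case 1: $|J|\ge2\kappa m$.** By the greedy embedding described in the Appendix, w.o.p. $X_I$ is a subsequence of every such $Y_J$. The expression in (3.1) is then at least $\Delta\ge\kappa s_2$.

**Case 2: $|J|<2\kappa m$ and $J$ meets $J_0$.** Here $J\subset U_t:=(\pi_t-3\kappa m,\pi_t+3\kappa m]$. Let $s=s_2$, with $x,y,v$ as above. We need two properties of $t$.

First, w.o.p. all but a proportion $\eta$ of the columns satisfy
$$|L(x,Y_{J'})-\Gamma(s,|J'|)|\le\varepsilon s\quad\text{for all intervals }J'\subset U_t.\tag{4.2}$$
Indeed, along a progression of step $6\kappa^2m$ the intervals $U_t$ are disjoint, by Lemma 2.2. Apply Lemma 2.3 to the worst $J'$ for each $t$. If $\delta_1/\delta_2$ is small, the average deviation is at most $\eta\varepsilon s$.

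Second, put $\varepsilon'=3\kappa^2\varepsilon/c_0$. Call $j$ *repetitive* if, for some $v\in[s/\kappa,\kappa s]$ and some interval $J'\subset(j-3\kappa m,j+3\kappa m]$, there is an alignment of $Y_{(j,j+v]}$ with $Y_{J'}$ that

- leaves at most $\varepsilon'v$ letters unmatched in total, and
- matches at most $v/2$ positions of $Y$ with themselves.

For small $\varepsilon$, such an alignment has at least $v/3$ pairs of distinct positions. At least $v/9$ of these pairs are mutually disjoint. A given candidate thus has $P$-probability at most $p_o^{v/9}$. A candidate is determined by its unmatched letters, so for small $\varepsilon$ there are at most $p_o^{-v/18}$ of them, given $v$ and $J'$. Hence $P(j\text{ is repetitive})\le n^{-\delta_1}$ if $\delta_1/\delta_2$ is small.

Under $P$, these events are independent for positions more than $6\kappa m$ apart. Apply McDiarmid's inequality to their indicators along residue classes. W.o.p., every interval of length $\kappa|I_0|$ then contains $O(|I_0|/\ln^2n)$ repetitive positions. Each $j$ equals $\pi_t$ for at most $s$ typical columns $t$. So $\pi_t$ is repetitive with average probability $o(1)$.

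Now assume that (4.2) holds and that $\pi_t$ is not repetitive. Let $J\subset U_t$, and let $\alpha$ be any alignment of $X'_I$ with $Y_J$ such that
$$|\alpha|>L(X_I,Y_J)+\Delta-\varepsilon s.\tag{4.3}$$
By $(\ast)$, $X'_I$ begins with a copy of $y$. Split $\alpha$ after this copy, so that its first part $\alpha_1$ aligns $y$ with an initial part $J'$ of $J$. The rest of $X'_I$ arises from the rest of $X_I$ by deletions and $\Delta-v+L(x,y)$ insertions. Therefore
$$|\alpha|\le|\alpha_1|+L(X_I,Y_J)-L(x,Y_{J'})+\Delta-v+L(x,y).$$
With $\psi=\Gamma(s,\cdot)$ and $v'=|J'|$, it follows that
$$\psi(v')-\psi(v)+v-|\alpha_1|<3\varepsilon s.\tag{4.4}$$

The function $\psi$ is concave, with $\psi(0)=0$, $\psi(\kappa s)=s$ and $\psi(v)\le\min(s,v)-2c_0s$. So (4.4) forces $v'\le\kappa s$, and concavity then gives
$$\psi(v')-\psi(v)+v-\min(v,v')\ge(2c_0/\kappa)\,|v-v'|.$$
Combining this with (4.4), we get
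$$v+v'-2|\alpha_1|\le3\kappa\varepsilon s/c_0\le\varepsilon'v.$$
Since $\pi_t$ is not repetitive, $\alpha$ contains more than half of the pairs $(t+i,\pi_t+i)$, $1\le i\le v$.

The part of the new lowest alignment in $I$ satisfies (4.3) with $J=J_0$. It too contains more than half of these pairs, so it meets $\alpha$. Hence the expression in (3.1) is at least $\varepsilon s_2$.

**Case 3: $J\cap J_0=\emptyset$.** Let $s=s_1$, and let $u_1,\dots,u_K$ be the columns chosen by the rules $Q^*$. The idea is that, for distant paths, the letters copied at these columns act like fresh random letters.

Condition on the residues of the $u_i$ modulo $Ds$. Then $u_i$ is uniform on a progression $\mathcal U_i$ with $R/(Ds)+O(1)$ terms. Put $\mathcal U=\bigcup_i\mathcal U_i$. For $u\in\mathcal U$, let $Z_u=Y_{(\pi_u,\pi_u+s]}$ if $\pi_{u+Ds}\ge\pi_u+s$. Otherwise let $Z_u$ be a fresh random word of length $s$. Let $Y^\circ$ be $Y$ with its letters in $J_0$ replaced by fresh ones. We work under $\mu$ conditioned on $|J_0|\le\kappa m$.

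Consider the data $\pi_t$, $\pi_{t+m}$ and $(\pi_u,\pi_{u+Ds})_{u\in\mathcal U}$. They take at most $(n+1)(Cs)^{2|\mathcal U|+1}$ values. If the construction above is made with any fixed value of the data, then under $P$ all letters of $(X,Y^\circ,(Z_u)_{u\in\mathcal U})$ are i.i.d. The actual density with respect to this product law is therefore at most $2n^A$ times the number of values. For $(X,Y^\circ)$ alone, only $J_0$ has to be fixed. Relative to the product law, this gives
$$\mathrm{KL}(X,Y^\circ)\le(A+3)\ln n,\qquad\mathrm{KL}\big(X,Y^\circ,(Z_u)_{u\in\mathcal U}\big)=O(\ln n+|\mathcal U|\ln s).$$

Expand the second quantity by the chain rule, revealing $(X,Y^\circ)$ first and then the $Z_u$ in order. Dropping conditioning can only decrease a term, and each $u$ is chosen with probability $O(s/R)$. Hence
$$\mathrm{KL}\big(X,Y^\circ,(u_i,Z_{u_i})_{i\le K}\big)\le(A+3)\ln n+O(K\ln s)\le(A+4)\ln n.\tag{4.5}$$

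For $S\subset\{1,\dots,K\}$, let $X^S$ be $X$ with $X_{(u_i,u_i+s]}$ replaced by $Z_{u_i}$ for $i\in S$. Under the product law, the difference $L(X^S_I,Y^\circ_J)-L(X_I,Y^\circ_J)$ has mean zero given everything except the at most $2Ks$ exchanged letters. By McDiarmid's inequality and a union bound, for large $K$ the event
$$L(X^S_I,Y^\circ_J)\le L(X_I,Y^\circ_J)+c_0Ks/4\quad\text{for all }S\text{ and }J\tag{4.6}$$
fails with product probability at most $\exp(-c_0^2Ks/32)$. By (4.5) and the entropy inequality, its actual failure probability is at most $\eta$ when $K$ is large.

Now let $S$ consist of those $i$ for which the $i$th rule succeeds and $u_i$ is $s$-regular. By Markov's inequality, $|S|\ge K/2$ with average probability at least $1-23\eta$.

For $i\in S$, let $x_i,y_i,v_i$ be the objects in $(\ast)$. One of the words $y_i$ and $Z_{u_i}$ is a prefix of the other. So $y_i$ can be produced from $Z_{u_i}$ with $(v_i-s)^+$ insertions. By (4.1), this is at least $c_0s$ fewer than the $v_i-L(x_i,y_i)$ insertions used in $(\ast)$. Thus $X'_I$ arises from $X^S_I$ by deletions and at most $\Delta-c_0s|S|$ insertions. Since $Y_J=Y^\circ_J$, (4.6) yields
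$$L(X'_I,Y_J)\le L(X_I,Y_J)+\Delta-c_0Ks_1/4.$$
For large $K$ we have $c_0Ks_1/4\ge\varepsilon s_2$.

The exceptional events in the three cases have total average probability at most $25\eta+o(1)$, as required. ∎

### 4.4. Applying the key lemma repeatedly

**Lemma 4.4.** *There are $c,C>0$ such that, for every $k\in[\ln n,n^c]$, some rule on $I_0$ has cost at most $\Lambda$, margin at least $k$, size at most $Ck$, and success probability at least $c$ under $\mu$.*

*Proof.* Say that a rule has *level $r$* if its cost is at most $\Lambda$ and its modifications have margin at least $2^rc_2\ln n$ and size at most $2^rC_2\ln n$. An interval $(a,b]\subset I_0$ is *$r$-ready* on an atom of $\mathcal F_a$ if the atom has positive $\mu$-measure and some level $r$ rule on $(a,b]$ succeeds with conditional probability at least $1/2$ on it. By (R3), a single rule serves all such atoms.

Let $W(a,b)$ be the least $r\ge0$ such that $(a,b]$ has no $r$-ready subinterval. This variable is $\mathcal F_b$-measurable and increases with the interval. It is $O(\ln n)$, because margins are at most $N$. Put $\overline W(m)=\langle EW(t,t+m)\rangle$. By Lemma 4.3, for $m\ge m_0$ we have $W(t,t+m)\ge1$ with average probability at least $0.8$.

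Fix an integer $d$ with $d/2-6>C_1\ln(2+120\Lambda^2)$.

**Claim.** *Suppose that $m\ge m_0$ and $2^dm$ are scales, and that at most $d/2$ scales in $[m,2^dm)$ are bad. Then $\overline W(2^dm)\ge\overline W(m)+\eta$.*

Suppose the conclusion fails. Take two intervals of length at least $m$, at fixed offsets from $t$, inside a common interval of length $2^dm$. Since $W$ is integer-valued and monotone, comparison with the common interval shows that
$$\text{their values of }W\text{ differ with average probability at most }3\eta.\tag{4.7}$$

Define a rule $Q_u$ on $(u,u+16m]$ as follows.

1. Put $r=W(u-m,u)-1$, and fail if $r<0$.
2. Cut the window into 16 cells of length $m$. In each cell that has an $r$-ready subinterval, take the first one, ordering by left end and then by right end, and run its rule.
3. Keep the first two successes. Fail if there are fewer than two.

By (R2) and (R3), the cost is at most $\binom{16}2\Lambda^2=120\Lambda^2$. The modifications have the margin and size required for level $r+1$.

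By (4.7), all cells have an $r$-ready subinterval when $r\ge 0$, except with average probability $48\eta$. Each attempt succeeds with conditional probability at least $1/2$, given the earlier attempts. So the average failure probability is at most
$$0.2+48\eta+17\cdot2^{-16}+o(1)\le0.25 .$$

By the choice of $d$, Lemma 4.2 applies at some scale $R\in[16m,2^{d-3}m]$. It gives rules $Q_t^*$ of cost at most $\Lambda$. Cancel also when $W(u-m,u)\ne W(t-m,t)$. By (4.7), the average success probability is still at least $0.7$. Hence, with average probability at least $0.4$, the success probability given $\mathcal F_t$ is at least $1/2$.

On this event $(t,t+4R]$ is ready at level $W(t-m,t)$. Therefore $W(t-m,t+4R)>W(t-m,t)$. This contradicts (4.7) and proves the Claim.

At most $(\theta/100)\ln n$ scales are bad. So the Claim applies to at least $c\ln n$ disjoint runs of $d$ scales between $n^{\theta/4}$ and $n^{\theta/2}$. The value of $W$ on $I_0$ thus has mean at least $c\eta\ln n$. Being $O(\ln n)$, it exceeds $c'\ln n$ with probability at least $c'$, for some $c'>0$.

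Given $k$, let $r\ge0$ be least with $2^rc_2\ln n\ge k$. Run the rule of the first $r$-ready subinterval of $I_0$, if there is one. For $k$ up to a small power of $n$, this succeeds with probability at least $c'/2$. By (R3), its cost is at most $\Lambda$. ∎

*Proof of Proposition 3.1.* Use Lemma 4.4 with $\theta/2$ and $A+1$. Call a rule *admissible* if it has the cost, margin and size stated there. Choose $M=\lceil\ln^2n\rceil$ consecutive windows $(a_i,b_i]\subset I$ of length $\lceil n^{\theta/2}\rceil$.

Let $G_i$ be the union of the atoms of $\mathcal F_{a_i}$ on which no admissible rule on $(a_i,b_i]$ succeeds with conditional $P$-probability at least $c$. By Lemma 3.1(b), $G_i$ is closed in $(a_i,b_i]$. If $P(G_i)\ge n^{-A-1}$, Lemma 4.4 with $G=G_i$ would give such a rule on one of its atoms. Hence $P(G_i)<n^{-A-1}$.

By (R3), there is an admissible rule on $(a_i,b_i]$ whose success probability $q_i$, given $(X,Y)$, satisfies $E[q_i\mid\mathcal F_{a_i}]\ge c$ outside $G_i$. Each $q_i$ is $\mathcal F_{b_i}$-measurable. By the Azuma–Hoeffding inequality, $M^{-1}\sum_iq_i\ge c/2$ outside an event of probability at most
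$$Mn^{-A-1}+e^{-c^2M/8}\le n^{-A}.$$
Choose $i$ uniformly and run the $i$th rule. ∎

## 5. Proofs of the main results

### 5.1. Proofs of Theorems 1.3 and 1.2

Theorem 1.3 follows from the next proposition, with $G$ the whole space.

**Proposition 5.1.** *For $\theta\in(0,1)$ and $A>0$ there is $c>0$ such that, if $|I|\ge n^\theta$ and $G$ is closed in $I$, then*
$$P(G,\ I\text{ is not }n^c\text{-rigid})\le n^{-c}P(G)+n^{-A}.$$

*Proof.* Take $c,C,\Lambda$ from Proposition 3.1. Put $C'=2C+1$ and
$$\beta(k)=P(G,\ \operatorname{gap}(I)<k)-n^{-A}.$$
By (3.2), a success of the rule takes $G\cap\{\operatorname{gap}(I)<k\}$ into $G\cap\{k\le\operatorname{gap}(I)<C'k\}$. Therefore
$$c\beta(k)\le\Lambda\big(\beta(C'k)-\beta(k)\big).$$
Thus $\beta(C'k)\ge(1+c/\Lambda)\beta(k)$. Iterating from $k=n^{c/2}$ up to $n^c$ gives, for some $c'>0$,
$$P(G,\ \operatorname{gap}(I)<n^{c/2})\le n^{-c'}P(G)+n^{-A}.$$

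Apply this bound, with $\theta/2$ and $A+1$, to the three thirds $I_1,I_2,I_3$ of $I$. It remains to show that $I$ is $k$-rigid when all three gaps exceed $k$.

Since $\operatorname{gap}(I_2)>0$, the alignments $\alpha^+$ and $\alpha^-$ share a pair $e$ in $I_2$. This pair lies in every optimal alignment of $(X,Y)$.

Let $\alpha$ be optimal for $(\tilde X,Y)$. Removing its pairs that use inserted letters leaves an alignment of $(X,Y)$ of size at least $L(X,Y)-k$. So $\alpha$ contains a pair $e_1$ of $\alpha^-$ in $I_1$ and a pair $e_3$ of $\alpha^-$ in $I_3$. Between $e_1$ and $e_3$ the words are unchanged. Substituting this part of $\alpha$ into $\alpha^-$ therefore gives an optimal alignment of $(X,Y)$. It contains $e$, and hence so does $\alpha$. ∎

*Proof of Theorem 1.2.* Take $c<1/2$ from Theorem 1.3 with $\theta=1/2$. Place windows of length $\lceil\sqrt n\rceil$ at spacing $\lceil n^{1-c/2}\rceil$. With probability $1-O(n^{-c/2})$, each of them contains a pair common to all optimal alignments. All non-uniqueness stretches then have horizontal length $O(n^{1-c/2})$. Exchanging $X$ and $Y$ bounds their vertical lengths. ∎

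### 5.2. Proof of Theorem 1.1

Fix $A$ and an integer $q>4A$. Let $b_1\le1/4$ be an exponent given by Proposition 5.1 for $\theta=1/4$ and $A+2$. Let $b_2\le1$ be one for $\theta=b_1/2$ and $A+2$. Put
$$k=\lfloor n^{b_1}/q\rfloor,\qquad l=\lceil n^{b_1/2}\rceil,\qquad w=n^{b_2/2}.$$
When $X$ has length $N$, call a column $t\le N-n/2$ *wide* if $\bar\pi_t-\pi_t>w$. Let $G_N$ be the event that no column is wide. By Lemma 3.1(c), $G_N$ is closed in every window contained in $(0,n/2]$.

We show that $P(G_n)<n^{-A}$. Suppose not. Starting from $N=n$, replace $N$ by $N+i$ whenever $1\le i\le k$ and $P(G_{N+i})>2P(G_N)$. This can happen only $O(\ln n)$ times. We arrive at a length $N=n+O(k\ln n)$ with
$$P(G_N)\ge n^{-A},\qquad P(G_{N+i})\le2P(G_N)\quad(0\le i\le k).\tag{5.1}$$

**Step 1: insertions create a wide column.** Fix $t\in[n/8,n/4]$. Let $X^{(i)}$ be $X$ with the first $i$ letters of a fresh random word inserted after position $t$. Then $X^{(i)}$ is an i.i.d. word of length $N+i$. Let $F$ be the event that $(X^{(i)},Y)\in G_{N+i}$ for all $0\le i\le k$. We claim that $P(F)=o(P(G_N))$.

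Put $V_i=\pi^{(i)}_{t+i+l}-\pi^{(i)}_{t-l}$, where the superscript refers to $X^{(i)}$. By Lemma 2.2, w.o.p.
$$V_k-V_0\ge k/\kappa-2\kappa l\ge k/(2\kappa).$$

Consider a single insertion. If it raises the score, a new optimal path contracts to an old one. If it does not, an old optimal path extends to a new one. In both cases the old and new sets of optimal heights intersect at corresponding columns. So on $F$ we have $|V_{i+1}-V_i|\le2w$.

Moreover, $V_{i+1}=V_i$ if the windows $(t-l,t]$ and $(t+i,t+i+l]$ are both 1-rigid for $X^{(i)}$. Count the indices $i<k$ for which $(X^{(i)},Y)\in G_{N+i}$ and one of these windows is not 1-rigid. On $F$, outside the exceptional event of Lemma 2.2, the count is at least $k/(4\kappa w)$. By Proposition 5.1 and (5.1), its mean is at most $6kn^{-b_2}P(G_N)$. Since $wn^{-b_2}\to0$, Markov's inequality proves the claim.

**Step 2: the wide columns reveal the places of insertion.** Let $\mathcal T$ be the set of multiples of $\lceil\sqrt n\rceil$ in $[n/8,n/4]$, and put $m=\lceil n^{1/4}\rceil$. For $T\subset\mathcal T$ with $|T|=q$, let $E_T$ be the event that

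- every wide column is within $2m$ of $T$, and
- every element of $T$ is within $2m$ of a wide column.

For each fixed length of $X$, the events $E_T$ are disjoint.

Fix $T$, and take independent fresh words for its elements. By Step 1 and Proposition 5.1, the following hold together with probability at least $P(G_N)/2$.

- The event $G_N$ occurs.
- The windows $(t-m,t]$ and $(t,t+m]$ are $qk$-rigid for all $t\in T$.
- For each $t\in T$ there is $i_t\in[1,k]$ such that inserting $i_t$ letters at $t$ alone creates a wide column.

Now make all these insertions at once. The $2q$ pairs given by rigidity belong to every optimal alignment, whichever of the insertions are made. They cut the problem into separate rectangles. A rectangle without an insertion is unchanged, so it has no wide column. The rectangle containing $t\in T$ is the same as when the insertion at $t$ is made alone, so it has a wide column. Since $qk\le m$, the resulting words satisfy $E_T$.

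For fixed numbers of inserted letters, the resulting word is i.i.d. Writing $P_{N'}$ for the law when $X$ has length $N'$, we obtain
$$\tfrac12P(G_N)\le\sum_{i_1,\dots,i_q=1}^kP_{N+i_1+\dots+i_q}(E_T).$$
Summing over $T$ gives
$$\tfrac12\binom{|\mathcal T|}{q}P(G_N)\le k^q\le n^{q/4}.$$
Since $|\mathcal T|\ge\sqrt n/10$, it follows that $P(G_N)=O(n^{-q/4})$. This contradicts (5.1). Hence $P(G_n)<n^{-A}$.

**Step 3: from a wide column to the distances.** Let $N=n$, and let $t\le n/2$ be wide. Apply Lemma 2.2 with $n^\varepsilon=\sqrt w$. A piece of an optimal path without diagonal steps can be rearranged into one horizontal and one vertical run, and the path stays optimal. So w.o.p. every such piece has size less than $2\sqrt w$.

Consequently $\alpha^+$ has a pair $e$ within $O(\sqrt w)$ of $(t,\bar\pi_t)$, and the first coordinate of $e$ is at most $3n/4$. On the other hand, every vertex $(i,j)$ of the lowest path with $i\le t+w/(4\kappa)$ satisfies $j\le\pi_t+w/4+\sqrt w$.

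Thus $e$ is at distance at least $w/(5\kappa)$ from $\alpha^-$, and it lies at least $w/2$ above the graph of $\alpha^-$. This holds with probability at least $1-2n^{-A}$. Since $A$ was arbitrary, the theorem follows. ∎

## Appendix

*Proof of Lemma 2.1.* (a) Embed $X$ in $Y$ greedily, matching each letter with its next occurrence. The numbers of letters of $Y$ consumed by successive letters of $X$ are i.i.d., with exponential tails and mean $\sum_ap_a/p_a=\kappa$. Hence $\gamma(r)=1$ for $r\ge\kappa$.

Let $r<\kappa$. A fixed choice of $(1-\varepsilon)k$ among $k$ letters of $X$ embeds in $rk$ letters of $Y$ with probability at most $e^{-ck}$. Here $c>0$ does not depend on small $\varepsilon$. A union bound over the choices gives $\gamma(r)<1$. By symmetry, $\gamma(r)=r\gamma(1/r)<r$ for $r>1/\kappa$.

(b) Fix letters $a\ne b$ and an integer $m$, and cut $X$ into groups of $m+1$ letters. Embed each group greedily, with one exception. If the group is $ab^m$ and the next $m$ letters of $Y$ are $b^m$, match these letters and leave $a$ unmatched.

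The exception has probability $q=p_ap_b^{2m}$. It loses one match and saves at least $m+1$ letters of $Y$. Every inspected letter of $Y$ is consumed, so the groups behave independently. Therefore
$$\gamma(\kappa-q)\ge1-\frac q{m+1}.$$
Letting $m\to\infty$ shows that the left derivative of $\gamma$ at $\kappa$ is zero. Together with (a), this shows that $\gamma$ is not affine on $[\rho,\kappa]$. Choose $\rho'<\kappa$ such that it is not affine on $[\rho,\rho']$.

For a $\rho$-balanced $z\ne0$, take a linear function $\ell\ge\Gamma$ with $\ell(z)=\Gamma(z)$. These functions form a compact set. Suppose $\ell(z')=\Gamma(z')$ for some $z'\ne0$ with slope outside $(1/\rho',\rho')$. Then $\Gamma$ is linear on the cone spanned by $z$ and $z'$, which contradicts the choice of $\rho'$ or its mirror image. By compactness, $\ell(z')-\Gamma(z')\ge c|z'|$ for all such $z'$. Now use
$$\Gamma(z)-\sum_i\Gamma(z_i)=\sum_i(\ell-\Gamma)(z_i).$$

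(c) The first inequality follows from superadditivity. For the second we use a crude form of the coarse-graining of [1]. Assume $v\le u$, and put $m=\lceil u^{2/3}\rceil$ and $r=mv/u$. Let $\phi$ be the least concave majorant of $j\mapsto EL_{m,j}$.

Cut $km$ letters of $X$ into $k$ equal blocks. There are at most $(e(m+1))^k$ ways to cut $\lfloor kr\rfloor$ letters of $Y$ into $k$ blocks. For each of them, the sum of the block scores has mean at most $k\phi(r)$. McDiarmid's inequality and the limit $k\to\infty$ give
$$\Gamma(m,r)\le\phi(r)+C\sqrt{m\ln(2m)}.$$

Conversely, $\phi(r)$ is a supremum of convex combinations of two values $EL_{m,j}$, with mean length $r$. Concatenating $\lfloor u/m\rfloor$ blocks of the two types, with their numbers rounded down, gives
$$EL_{u,v}\ge(u/m)\phi(r)-3m.$$
Since $\Gamma(u,v)=(u/m)\Gamma(m,r)$, the difference is $O(u^{2/3}\sqrt{\ln(2u)})$, which is $O(u^{3/4})$. ∎
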